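\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,mathrsfs,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}

\begin{document}

\title{Relay Selection with Channel Probing and Bounded Memory: Stopping Sets, Probing Sets and the Loss in Performance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A forwarder in a sleep-wake cycling network must choose one of $N$ i.i.d.\ relays that wake up in sequence, paying both to wait and to probe a relay's reward. Naveen and Kumar proved that the optimal stopping sets are stage independent thresholds when only one unprobed relay can be kept awake and the reward distributions are stochastically ordered. We allow any number $m$ of unprobed relays, arbitrary bounded rewards and relay dependent probing costs. We obtain the stopping sets explicitly, and show that an index rule gives an optimal action in every state except possibly when the memory is full. We then settle their conjecture that, for $m=1$, the probing sets are also thresholds. It holds in the last three stages, and in all stages for two-valued channel gains. For every gain distribution that is bounded, bounded away from zero and has at least three values, it fails for suitable costs and relay locations. For on-off channels with a common probing cost, the threshold property holds for every $m$. Finally, we bound the fraction of the unrestricted optimal gain that memory $m$ secures. Its worst case is the Hill--Kertz constant $0.745\ldots$ for every fixed $m$. If each reward reaches its index with probability at least $p$, the worst-case relative loss is $(1+o(1))(1-p)^m$ as $(1-p)^m\to0$.
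\end{abstract}

\section{Introduction}
A node holding a packet in a sleep-wake cycling sensor network sees its candidate relays one at a time. A relay's location is announced when it wakes up, but the quality of the link to it is learned only by probing. Postponing a probe is attractive, since a more promising relay may appear. However, the postponed relay must stay awake, and few relays can be asked to do so.

Naveen and Kumar \cite{NK} analyzed this problem when one unprobed relay can be retained. Under a total stochastic ordering of the rewards, they proved that the stopping sets are thresholds and do not vary with the stage \cite[Theorems~1--3]{NK}. Their theorems do not determine the choice between probing and waiting, for which they conjectured a second threshold \cite[Conjecture~1]{NK}. They assessed the loss caused by the restriction numerically. We extend their theorems to any memory size and address both of these remaining questions.

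\textbf{\emph{Outline and Our Contributions:}} Section~\ref{s:model} gives the model and related work, and Section~\ref{s:mdp} the optimality equations. Sections~\ref{s:struct}--\ref{s:loss} contain the following results.
\begin{itemize}
\item For every memory size $m$, and with no ordering assumption, the stopping threshold is the largest of the available indices (Theorem~\ref{t:stop}). The indices also decide between probing and waiting, unless the memory is full of relays whose indices are at most that of waiting (Theorem~\ref{t:index}).
\item We settle the probing conjecture. Among gain distributions that are bounded and bounded away from zero, it holds for all choices of the other parameters if and only if the gain has at most two values (Theorems~\ref{t:true} and~\ref{t:false}). For on-off channels with a common probing cost we prove the threshold property for every $m$ (Theorem~\ref{t:onoff}).
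\item We bound the worst-case loss due to bounded memory from both sides (Theorem~\ref{t:loss}). If each reward reaches its index with probability at least $p$, the bounds match asymptotically as $(1-p)^m$ tends to $0$ or to $1$.
\end{itemize}
The longer proofs are in the appendices.

\section{System Model}\label{s:model}
We write $x\vee y$ for the maximum, $x\wedge y$ for the minimum, and $x^+=x\vee0$.

\textbf{\emph{Relays and Rewards:}} There are $N$ relays, with i.i.d.\ inter-wake-up times of mean $\tau>0$ that are independent of everything else. On waking up, a relay reveals its \emph{type}, for example its location. Types are i.i.d.\ copies of a random variable $L$. Given the types, the rewards are independent. A relay of type $\ell$ has a reward $R_\ell\in[0,\overline r]$ with c.d.f.\ $F_\ell$, which is revealed by probing at a cost $\delta_\ell\in[0,\overline\delta]$.

\textbf{\emph{Scale Model:}} In the channel model of \cite{NK}, $\delta_\ell\equiv\delta$ and $R_\ell$ is distributed as $s_\ell X$. Here $X$ is a fixed power of the random channel gain, and the \emph{scale} $s_\ell$ is determined by the location. We call this the \emph{scale model}, and in it we identify a type with its scale. It is \emph{on-off} if $X\in\{0,1\}$. We assume the scale model only where we say so.

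\textbf{\emph{Sequential Decision Problem:}} The forwarder may \emph{probe} an awake relay, \emph{continue} to the next wake-up, or \emph{stop} and use the best probed relay. It minimizes the expected delay minus $\eta>0$ times the expected reward net of probing costs. Dividing by $-\eta$, we equivalently maximize the expected reward, less the probing costs, less $c=\tau/\eta$ for each wake-up awaited.

\textbf{\emph{Memory Classes $\Pi_m$:}} A policy in $\Pi_m$, $m\ge1$, keeps awake the best probed relay and at most $m$ unprobed ones. If a wake-up brings their number to $m+1$, one of them must be put to sleep before any other action. Thus $\Pi_1$ is the restricted class of \cite{NK}, whose optimal policy is called RST-OPT there. For $m\ge N$ we obtain the unrestricted class, with optimal policy GLB-OPT.

\textbf{\emph{Related Work:}} With all relays available at once, this is Weitzman's Pandora's box problem \cite{W}. We use his index, and the capped rewards of Kleinberg, Waggoner and Weyl \cite{KWW}. With unlimited memory it is a search and discovery problem. Greminger \cite{G} solved that problem by an index rule, using the branching bandits of \cite{KO}, and our $\alpha$ below is his discovery value. Theorems~\ref{t:stop} and~\ref{t:index} reduce to his rule when $m\ge N$. In his setting, Theorem~\ref{t:stop} could also be deduced from that rule by comparison. A memory bound couples the relays, however, so the bandit argument does not determine when to probe.

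Esfandiari et al.\ \cite{EHLM} reduce online Pandora problems without recall to prophet inequalities. The lower bound $0.745\ldots$ in Theorem~\ref{t:loss} adapts this reduction to waiting costs and applies the inequality of Correa et al.\ \cite{CFHOV}. The main new content of that theorem is in the upper bounds, which hold against policies that exploit their memory. Brown and Uru \cite{BU} study alternatives that disappear at random, whereas here the forwarder chooses which ones to give up.

\section{Memory Class $\Pi_m$: An MDP Formulation}\label{s:mdp}
\subsection{Value Functions and the Bellman Equation}
Let $n$ be the number of relays yet to wake up, so that stage $k$ of \cite{NK} is $n=N-k$. A state $(b,H)$ consists of the best probed reward $b\in\mathbb R$ and the multiset $H$ of awake unprobed types. We write $H+\ell$ and $H-\ell$ for adding and removing a type. For $|H|\le m$, the values of probing $\ell\in H$, of continuing, and of acting optimally are
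\begin{align*}
P_n(b,H;\ell)&=-\delta_\ell+\E V_n(b\vee R_\ell,H-\ell),\\
C_n(b,H)&=-c+\E V_{n-1}(b,H+L),\\
V_n(b,H)&=\max\Big\{b,\ \max_{\ell\in H}P_n(b,H;\ell),\ C_n(b,H)\Big\},
\end{align*}
where $C_0$ is omitted. For $|H|=m+1$ put $V_n(b,H)=\max_{\ell\in H}V_n(b,H-\ell)$. We drop $H$ when it is empty, and write $P_n(b,\ell)$, $C_n(b,\ell)$, $V_n(b,\ell)$ when $H=\{\ell\}$.

The process in \cite{NK} starts from $b=-\infty$. Starting from $b=-c-\overline\delta$ gives the same value, because waiting for one relay and probing it always yields at least this much. So it suffices to treat real $b$.

\begin{lemma}\label{l:basic}
The functions $V_n$, $P_n$, $C_n$ are nondecreasing, convex and $1$-Lipschitz in $b$. They do not decrease when a relay is added to $H$. With a common probing cost, they do not decrease when a type is replaced by a stochastically greater one.
\end{lemma}
\begin{IEEEproof}
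Use induction on $n$, and for fixed $n$ on $|H|$. Maxima, expectations and the substitution $b\mapsto b\vee R$ preserve the stated properties in $b$. Enlarging $H$ only adds actions. For the last claim, note that $V_n(b\vee r,H)$ is nondecreasing in $r$.
\end{IEEEproof}

\subsection{Indices and a Comparison Result}
\begin{definition}
The \emph{index} of type $\ell$ is $z_\ell=\min\{x:\E(R_\ell-x)^+\le\delta_\ell\}$, and its \emph{capped reward} is $\kappa_\ell=R_\ell\wedge z_\ell$. The \emph{waiting index} $\alpha$ is the unique solution of $\E(\kappa_L-\alpha)^+=c$. Put
\[
I_0(H)=\max_{\ell\in H}z_\ell,\qquad I_n(H)=\alpha\vee I_0(H)\quad(n\ge1),
\]
with $\max\emptyset=-\infty$.
\end{definition}

Since $\E(R_\ell-z_\ell)^+=\delta_\ell$, we have
\begin{equation}\label{e:cap}
\E(\kappa_\ell-x)^+=\big(\E(R_\ell-x)^+-\delta_\ell\big)^+ .
\end{equation}
Also, if $f(x)=x$ for $x\ge y$, then for $b\le y$ and any bounded $R$,
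\begin{equation}\label{e:trunc}
\E f(b\vee R)=\E f\big(b\vee(R\wedge y)\big)+\E(R-y)^+ .
\end{equation}

The next lemma says that an unprobed relay is worth no more than a free look at its capped reward.

\begin{lemma}\label{l:cap}
For $|H|\le m$, we have $V_n(b,H)\le V_n(b,H+\ell)\le\E V_n(b\vee\kappa_\ell,H)$. In particular, a relay with $z_\ell\le b$ is \emph{redundant}: deleting it does not change $V_n$.
\end{lemma}
\begin{IEEEproof}
Only the upper bound needs proof. We use induction on $n$ and then on $|H|$. For $|H|<m$ we bound each action at $(b,H+\ell)$. Stopping is immediate. For probing $\ell$, use the Lipschitz property and $b\vee R_\ell-b\vee\kappa_\ell\le(R_\ell-z_\ell)^+$. By induction, probing $u\in H$ yields at most $\E P_n(b\vee\kappa_\ell,H;u)$, and continuing at most $\E C_n(b\vee\kappa_\ell,H)$.

For $|H|=m$, the value is either $V_n(b,H)$ or $V_n(b,H-u+\ell)$ for some $u\in H$. The previous case and Lemma~\ref{l:basic} complete the proof.
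\end{IEEEproof}

\section{Memory Class $\Pi_m$: Structural Results}\label{s:struct}
\subsection{Stopping Sets}
\begin{theorem}\label{t:stop}
For every $m$, $n$ and $|H|\le m$, stopping is optimal at $(b,H)$ if and only if $b\ge I_n(H)$.
\end{theorem}
\begin{IEEEproof}
If $b\ge I_n(H)$, all relays in $H$ are redundant. So it suffices to show $V_n(b)=b$ for $b\ge\alpha$. By Lemma~\ref{l:cap} and induction on $n$,
\[
C_n(b)\le-c+\E V_{n-1}(b\vee\kappa_L)=b-c+\E(\kappa_L-b)^+\le b .
\]
Conversely, if $b<z_\ell$ for some $\ell\in H$, probing $\ell$ and then stopping yields more than $b$. If $n\ge1$, consider waiting once, probing the newcomer if its index exceeds $b$, and stopping. By \eqref{e:cap},
\begin{equation}\label{e:wait}
C_n(b,H)\ge b-c+\E(\kappa_L-b)^+ ,
\end{equation}
which exceeds $b$ when $b<\alpha$.
\end{IEEEproof}

\emph{Discussion:} For $m=1$ and $n\ge1$, the thresholds are $\alpha$ and $\alpha\vee z_\ell$. This gives the threshold and stage independence properties of \cite{NK} for stages $1,\dots,N-1$, without any ordering. At stage $N$ the threshold is $z_\ell$. So the equality of the stopping sets at stages $N-1$ and $N$, which \cite[Theorem~3]{NK} also asserts, fails when $z_\ell<\alpha$ and $\alpha>0$.

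\subsection{Probing and Continuing}
\begin{theorem}\label{t:index}
Let $|H|\le m$ and $b\le I_n(H)$.
\begin{enumerate}
\item[(i)] If $z_\ell=I_n(H)$ for some $\ell\in H$, then probing $\ell$ is optimal, and $V_n(b,H)=\E V_n(b\vee\kappa_\ell,H-\ell)$.
\item[(ii)] If $n\ge1$, $I_n(H)=\alpha$, and $H$ has fewer than $m$ nonredundant relays, then continuing is optimal.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
(i) By Theorem~\ref{t:stop}, $V_n(x,H-\ell)=x$ for $x\ge z_\ell$. Hence \eqref{e:trunc} gives $P_n(b,H;\ell)=\E V_n(b\vee\kappa_\ell,H-\ell)$, which is the upper bound of Lemma~\ref{l:cap}.

(ii) Deleting redundant relays preserves $V_n$ and cannot raise $C_n$, so assume $|H|<m$. We prove $V_n(b,H)=C_n(b,H)$ for all $b\le\alpha$ by induction on $|H|$. Stopping is no better than continuing, by \eqref{e:wait}. Fix $\ell\in H$ and put
\[
K=H-\ell,\qquad R'=R_\ell\wedge\alpha,\qquad \delta'=\delta_\ell-\E(R_\ell-\alpha)^+\ge0 .
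\]
By \eqref{e:trunc} and the induction hypothesis,
\[
P_n(b,H;\ell)=-\delta'-c+\E V_{n-1}(b\vee R',K+L).
\]
It is therefore enough to show, for each type $u$, that
\begin{equation}\label{e:swap}
-\delta'+\E V_{n-1}(b\vee R',K+u)\le V_{n-1}(b,H+u).
\end{equation}
Note that $|H+u|\le m$. If $z_u\le\alpha$, the left side is $P_{n-1}(b,H+u;\ell)$ by \eqref{e:trunc}, and we are done.

If $z_u>\alpha$, apply (i) to $u$ on both sides of \eqref{e:swap} and condition on $x=b\vee\kappa_u$. We then need
\[
-\delta'+\E V_{n-1}(x\vee R',K)\le V_{n-1}(x,H).
\]
The left side is $P_{n-1}(x,H;\ell)$ if $x\le\alpha$, and $x-\delta'$ if $x>\alpha$. The inequality holds in both cases.
\end{IEEEproof}

\emph{Discussion:} The only states left undecided have $n\ge1$ and $m$ relays with indices in $(b,\alpha)$. There the forwarder either continues, losing one unprobed relay, or probes one relay early to make room. After such a probe, Theorems~\ref{t:stop} and~\ref{t:index} apply again.

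\section{Probing Sets}\label{s:probe}
For $m=1$, the \emph{probing set} is $\mathcal P_n^\ell=\{b:P_n(b,\ell)=V_n(b,\ell)\}$. Conjecture~1 of \cite{NK} asserts that it is a \emph{lower set}: if it contains $b$, it contains every smaller value.

\subsection{Cases in which the Conjecture Holds}
\begin{theorem}\label{t:true}
Let $m=1$, let the probing cost be common, and let the distributions $F_\ell$ be totally stochastically ordered. Then $\mathcal P_n^\ell$ is a lower set in each of the following cases:
\begin{enumerate}
\item[(i)] $z_\ell\ge\alpha$;
\item[(ii)] $n\le2$;
\item[(iii)] the scale model holds and $X$ takes at most two values.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
We compare the slopes of $P_n$ and $C_n$ in $b$. See Appendix~\ref{a:true}.
\end{IEEEproof}

\subsection{Failure of the Conjecture}
The bounds of two in (ii) and (iii) are both best possible.

\begin{theorem}\label{t:false}
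Consider the scale model with $m=1$. Let $X$ be bounded and bounded away from zero, with at least three points in its support. There exist $\delta,c>0$, a finitely supported distribution of scales, a scale $t$ of positive probability, and $0<b_1<b_2$ with the following property. At $n=3$, continuing is the only optimal action at $(b_1,t)$, and probing is the only optimal action at $(b_2,t)$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{a:false}.
\end{IEEEproof}

\emph{Discussion:} Probing early frees the memory for a later relay. The conjecture is natural if free memory loses value as $b$ grows. In our construction it gains value over a range of $b$.

For a numerical instance, let $X$ be uniform on $\{1,30,60\}$, and let the scales $1,2,300$ have probabilities $0.09,0.01,0.9$. Take $\delta=1$ and $c=7975.7976$, so that $\alpha=237+1/375$. The formulas of Appendix~\ref{a:false} give, for a held relay of scale $4$,
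\[
P_3(b,4)-C_3(b,4)=\frac{b-13.35}{150000},\qquad 10.35\le b\le14.85 .
\]
The violation is small but strict. It survives small perturbations of the scale distribution, such as giving scale $4$ positive mass.

The model of \cite{NK} places the relays uniformly in a region of arbitrary shape. With a distant sink, the scales we need (up to a common factor) are realized by four small discs of suitable areas. We make no claim about any particular region, such as a circular one.

\subsection{On-Off Channels with Any Memory}
\begin{theorem}\label{t:onoff}
Consider the on-off scale model with any $m$. Let $n\ge1$ and $0\le b<\alpha$, and let $H$ have scales $s_1\ge\dots\ge s_m$ with indices at most $\alpha$. Then $P_n(b,H;s_i)$ is largest for $i=1$. Moreover, $P_n(b,H;s_1)-C_n(b,H)$ is nonincreasing in $b$ and nondecreasing in every $s_i$.
\end{theorem}
\begin{IEEEproof}
We prove by induction that the value function is supermodular in $(-b,s_1,\dots,s_m)$. See Appendix~\ref{a:onoff}.
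\end{IEEEproof}

\emph{Discussion:} For on-off channels and $b\ge0$, this determines the form of an optimal policy in all the states left open in Section~\ref{s:struct}. The forwarder probes its best unprobed relay when $b$ is below a threshold, and otherwise continues. The threshold is nondecreasing in the scale of each awake relay.

\section{Comparison with the Unrestricted Class}\label{s:loss}
Write $V^{(m)}_N(b)$ for the optimal value in $\Pi_m$. For $p\in(0,1)$, let $\rho(m,p)$ be the infimum of
\[
\frac{V_N^{(m)}(b)-b}{V_N^{(N)}(b)-b}
\]
over all $N$, all instances with $\Pb(R_\ell\ge z_\ell)\ge p$ for every $\ell$, and all $b<\alpha$. In the scale model with a discrete gain, this condition holds whenever the largest gain has probability at least $p$.

We use the i.i.d.\ prophet inequality in the following form. For bounded nonnegative i.i.d.\ variables $\xi,\xi_1,\xi_2,\dots$, define the \emph{stopping values} $v_0=0$ and $v_n=\E(\xi\vee v_{n-1})$. The infimum of $v_n/\E\max_{i\le n}\xi_i$, over all $n$ and all nonzero $\xi$, is the Hill--Kertz constant $\rho_*=0.745\ldots$, which solves
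\[
\int_0^1\frac{dy}{y(1-\ln y)+1/\rho_*-1}=1 .
\]
The upper bound on this infimum is from \cite{HK,K}, and the lower bound from \cite{CFHOV}.

The \emph{truncated index rule} stops if $b\ge I_n(H)$. Otherwise it continues if $n\ge1$ and $I_n(H)=\alpha$, and probes a relay of largest index if not. When it must put a relay to sleep, it chooses one of smallest index.

\begin{theorem}\label{t:loss}
Let $m\ge1$, $p\in(0,1)$ and $\theta=(1-p)^m$. Then
\[
\max\{\rho_*,\,1-\theta\}\le\rho(m,p)\le
\min\Big\{(1+mp)\rho_*,\ 1-\theta\,\frac{1-\theta-\sqrt\theta\ln(1/\theta)}{1+\sqrt\theta}\Big\}.
\]
The truncated index rule achieves the guarantee $1-\theta$. Both upper bounds hold already within the on-off scale model.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{a:loss}.
\end{IEEEproof}

\emph{Discussion:} For every fixed $m$ we get $\inf_p\rho(m,p)=\rho_*$, so no fixed memory improves on $m=1$ in the worst case. On the other hand, $1-\rho(m,p)=(1+o(1))\theta$ as $\theta\to0$, uniformly in $m$ and $p$. In this regime the truncated index rule has asymptotically the best possible worst-case loss.

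Taking $b=-c-\delta$ expresses the result in the costs of \cite{NK}. If $J_{\rm RST}$ and $J_{\rm GLB}$ are the total costs of RST-OPT and GLB-OPT, then
\[
\tau+\eta\delta-J_{\rm RST}\ \ge\ \rho_*\,(\tau+\eta\delta-J_{\rm GLB}).
\]
Here $\tau+\eta\delta$ is the cost of the first wake-up and the first probe, which no policy avoids.

\section{Conclusion}
Bounding the number of awake relays leaves the stopping rule unchanged, and affects the choice between probing and waiting only when the memory is full. In those states a probing threshold exists for on-off channels, and for two-valued gains when $m=1$. It can fail to exist with three gain values. We determined the worst-case loss due to bounded memory asymptotically at both extremes of $(1-p)^m$. The exact value of $\rho(m,p)$ between them remains open.

\appendices

\section{Proof of Theorem~\ref{t:true}}\label{a:true}
Throughout the appendices, derivatives are right derivatives, and a prime denotes the derivative in $b$. By Lemma~\ref{l:basic} these exist and commute with expectations. In the scale model, the same induction shows that the value functions are also convex and Lipschitz in each scale.

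\emph{Reduction and Part (i).} If $\delta=0$, then $\kappa_\ell=R_\ell$ and probing is always optimal by Lemma~\ref{l:cap}. Let $\delta>0$. For $b>z_\ell$,
\[
P_n(b,\ell)\le V_n(b)-\delta+\E(R_\ell-b)^+<V_n(b),
\]
so $\mathcal P_n^\ell\subseteq(-\infty,z_\ell]$. If $n=0$ or $z_\ell\ge\alpha$, equality holds by Theorem~\ref{t:index}(i). In the remaining case, $\mathcal P_n^\ell=\{b<\alpha:P_n(b,\ell)\ge C_n(b,\ell)\}$. So it suffices to prove the first of the following statements, each made for all $b<\alpha$ and all types:
\begin{align*}
(A_n)\quad& P_n'(b,\ell)\le C_n'(b,\ell),\\
(B_n)\quad& F_\ell(b)V_n'(b)\le V_n'(b,\ell)\le V_n'(b),\\
(M_n)\quad& V_n'(b,\ell)\le V_n'(b,u)\ \text{ whenever }F_\ell\ge_{st}F_u .
\end{align*}
Write $\ell\vee u$ for the stochastically greater type. For $n\ge1$ and $b<\alpha$, we have $V_n(b,\ell)=P_n(b,\ell)\vee C_n(b,\ell)$ and
\begin{equation}\label{e:slopes}
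P_n'(b,\ell)=F_\ell(b)V_n'(b),\quad V_n'(b)=\E V_{n-1}'(b,L),\quad C_n'(b,\ell)=\E V_{n-1}'(b,\ell\vee L).
\end{equation}

\emph{Part (ii).} The slope $V_0'(b,\ell)$ is $F_\ell(b)$ for $b<z_\ell$ and $1$ otherwise. This gives $(B_0)$ and $(M_0)$.

Next, $(B_{n-1})$ implies $(A_n)$. Indeed, $F_\ell(b)V_{n-1}'(b,u)\le V_{n-1}'(b,\ell\vee u)$ is trivial when $\ell\vee u=u$, and otherwise follows from the two halves of $(B_{n-1})$. Now average over $u$ and use \eqref{e:slopes}.

Also, $(A_n)$ and $(M_{n-1})$ imply $(B_n)$, since they give
\[
F_\ell(b)V_n'(b)=P_n'(b,\ell)\le V_n'(b,\ell)\le C_n'(b,\ell)\le V_n'(b).
\]
We obtain $(A_1)$, $(B_1)$ and $(A_2)$ in turn.

\emph{Part (iii).} Let $X\in\{x_0,x_1\}$, with $x_0\le x_1$ and $\Pb(X=x_1)=p$. To continue the induction, we derive $(M_n)$ from $(A_n)$, $(B_n)$ and $(M_{n-1})$. Fix $b<\alpha$ and scales $t<s$.

If $z_t\le b$, then $V_n'(b,t)=V_n'(b)$, and $(B_n)$ suffices.

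If $b<z_t$ and $b<sx_0$, then $F_r(b)=0$ and $b<z_r$ for all $r\ge s$. Induction on $j$ in \eqref{e:slopes} gives $V_j'(b,r)=0$ for all such $r$, which again suffices.

There remains the case $sx_0\le b<z_t$. For $r\in[t,s]$ we have $rx_0\le b<z_r\le rx_1$, so
\[
P_j(b,r)=-\delta+(1-p)V_j(b)+pV_j(rx_1).
\]
For $j\ge1$ we also have
\begin{equation}\label{e:top}
V_j'(rx_1)\ge\Pb(L\le r)\,V_{j-1}'(rx_1).
\end{equation}
If $rx_1\ge\alpha$, this holds because the left side is $1$. Otherwise it follows from \eqref{e:slopes}, since scales at most $r$ are redundant at $rx_1$.

We claim that $\partial_rV_j(b,r)\le\partial_rP_j(b,r)$ on $[t,s)$. Equality holds for $j=0$. Given the claim for $j-1$, \eqref{e:top} yields
\[
\partial_rC_j(b,r)=\Pb(L\le r)\,\partial_rV_{j-1}(b,r)\le\Pb(L\le r)\,px_1V_{j-1}'(rx_1)\le\partial_rP_j(b,r).
\]
This proves the claim for $j$. It also shows that $P_n(b,r)-C_n(b,r)$ is nondecreasing on $[t,s]$.

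Consequently, if continuing is optimal at $(b,s)$, it is optimal at $(b,t)$. In that case $(A_n)$ and $(M_{n-1})$ give
\[
V_n'(b,s)=C_n'(b,s)\le C_n'(b,t)=V_n'(b,t).
\]
Otherwise $V_n'(b,s)=P_n'(b,s)\le P_n'(b,t)\le V_n'(b,t)$. This proves $(M_n)$. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{t:false}}\label{a:false}
We use four scales $1<s<t<T$. A newcomer has scale $T$ with probability $1-\beta$. Otherwise it has a scale $S$, equal to $s$ with probability $\gamma$ and to $1$ with probability $1-\gamma$. The scale $t$ receives positive mass at the end. The scale $T$ will be so large that its arrival makes all earlier probes useless. Its effect is to multiply the probing cost by $\beta^{-n}$, so we first study a problem with these costs.

Let $F$ be the c.d.f.\ of $X$, and $F_r(x)=F(x/r)$. Take support points $x_0<x_1<x_2$, where $x_0>0$ is the smallest and $x_2$ the largest. Fix a continuity point $b^*\in(x_0,x_1)$ of $F$, so that $0<F(b^*)<1$. Choose $t>1$ with $tx_0<b^*$. Then choose $s\in(1,t)$ so close to $1$ that
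\begin{equation}\label{e:close}
F(b)-F_s(b)<(1-F(b))F_s(b)\qquad\text{for all $b$ near $b^*$}.
\end{equation}

\emph{Step 1: An auxiliary problem.} For $r\in\{1,s\}$, define $W_0(b)=b$, $W_n(b)=\E W_{n-1}(b,S)$ and
\[
W_n(b,r)=\max\big\{-\beta^{-n}\delta+\E W_n(b\vee rX),\ \E W_{n-1}(b,r\vee S)\big\},
\]
where the second entry is $b$ for $n=0$. As in Lemma~\ref{l:basic}, these functions are convex in $b$ with slopes in $[0,1]$, and nondecreasing in $r$. They equal $b$ for $b\ge sx_2$. Put
\begin{gather*}
g_n(b,r)=\int_b^\infty(1-F_r(x))W_n'(x)\,dx-\beta^{-n}\delta,\\
h_n(b,r)=W_n(b,r)-W_n(b),\qquad d_n(b)=W_n(b)-W_{n-1}(b).
\end{gather*}
The recursion becomes $h_0=g_0^+$ and, for $n\ge1$,
\begin{equation}\label{e:h}
\begin{gathered}
d_n(b)=\E h_{n-1}(b,S),\qquad h_n(b,1)=g_n(b,1)^+,\\
h_n(b,s)=\max\big\{g_n(b,s),\ (1-\gamma)[h_{n-1}(b,s)-h_{n-1}(b,1)]\big\}.
\end{gathered}
\end{equation}

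\emph{Step 2: Choice of $\gamma,\delta,\beta$.} The slope $W_1'(x)=\Pb(\kappa_S\le x)$ does not depend on $\beta$. It is at least $F_s(x)$, and tends to $F(x)$ as $(\gamma,\delta)\to0$. Let
\begin{align*}
\Delta(b)&=g_1(b,s)-g_1(b,1)-(1-\gamma)[g_0(b,s)-g_0(b,1)]\\
&=\int_b^\infty(F-F_s)(W_1'-1+\gamma)\,dx .
\end{align*}
As $(\gamma,\delta)\to0$, $\Delta(b^*)$ tends to $-\int_{b^*}^\infty(F-F_s)(1-F)\,dx$. This limit is negative, since the integrand is nonnegative and is positive on $(x_1,sx_1\wedge x_2)$.

Set $\beta=\delta/\int_{b^*}^\infty(1-F)W_1'\,dx$, so that $g_1(b^*,1)=0$. The denominator has a positive limit. We can therefore fix $\gamma,\delta>0$ so small that
\[
\Delta(b^*)<0,\qquad\beta\le\tfrac12,\qquad\beta^{-2}\delta>sx_2,\qquad z_1>b^*,\qquad z_t>sx_2 .
\]

\emph{Step 3: $d_3$ increases on an interval.} For $b\ge0$ we have $g_2(b,r)\le sx_2-\beta^{-2}\delta<0$. So \eqref{e:h} gives
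\[
d_3(b)=\gamma(1-\gamma)[h_1(b,s)-h_1(b,1)].
\]
Also $g_1\le g_0$, and hence $h_1\le h_0$. It follows that
\begin{equation}\label{e:d}
0\le d_3\le d_2\le d_1\le sx_2\qquad\text{on }[0,\infty).
\end{equation}
Near $b^*$, $g_1(\cdot,1)$ is strictly decreasing. Thus, on a small open interval $J$ with right endpoint $b^*$,
\[
g_0(b,1)>0,\qquad g_1(b,1)>0,\qquad g_1(b,1)+\Delta(b)<0 .
\]
On $J$, therefore, $h_1(b,1)=g_1(b,1)$ and $h_1(b,s)=(1-\gamma)[g_0(b,s)-g_0(b,1)]$. By \eqref{e:close},
\[
d_3'=\gamma(1-\gamma)\big[(1-F)W_1'-(1-\gamma)(F-F_s)\big]>0\qquad\text{on }J .
\]
Put $e_n(b)=\E d_n(b\vee tX)$. Taking $J\subset(tx_0,b^*)$, we get $e_3'=F_td_3'>0$ on $J$. Fix $b^\circ\in J$, and note that $e_3(b^\circ)>0$.

\emph{Step 4: Choice of $T$ and $c$.} Let $\delta'=\beta^3e_3(b^\circ)/(1-\beta)$. By \eqref{e:d} and Step~2, $0<\delta'<\delta$. Choose $\alpha>z_t$ with $\E(tX-\alpha)^+=\delta-\delta'$. Choose $T>t$ with $Tx_0-\delta>\alpha$, so that $\kappa_T>\alpha$ almost surely. Set $c=(1-\beta)(\E\kappa_T-\alpha)$. Since $\kappa_S\le sx_2<\alpha$, this $\alpha$ is the waiting index.

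Let $b\le\alpha$. Theorems~\ref{t:stop} and~\ref{t:index} give $V_n(b,T)=\E\kappa_T$. Hence, for $r\in\{1,s,t\}$,
\[
C_n(b,r)-\alpha=\beta\,\E[V_{n-1}(b,r\vee S)-\alpha],
\]
and likewise for an empty memory. Rescale each value $v$ with $n$ relays to come to $\alpha+\beta^{-n}(v-\alpha)$. For $n\ge1$, stopping can be ignored by \eqref{e:wait}. By induction, $V_n(b)$, $V_n(b,1)$ and $V_n(b,s)$ become the functions $W_n$ of Step~1. By \eqref{e:trunc}, $P_n(b,t)$ becomes
\[
\Phi_n(b)=-\beta^{-n}\delta'+\E W_n\big(b\vee(tX\wedge\alpha)\big).
\]
Since $t\vee S=t$, the value $C_3(b,t)$ becomes $\max\{\Phi_0(b),\Phi_1(b),\Phi_2(b)\}$ for $b<z_t$. As $d_n$ vanishes on $[sx_2,\infty)$,
\[
\Phi_n(b)-\Phi_{n-1}(b)=e_n(b)-\beta^{3-n}e_3(b^\circ).
\]
By \eqref{e:d}, $\Phi_2>\Phi_1>\Phi_0$ at $b^\circ$, and hence nearby. So, near $b^\circ$,
\[
P_3(b,t)-C_3(b,t)=\beta^3\,[e_3(b)-e_3(b^\circ)] .
\]
This is negative at some $b_1<b^\circ$ and positive at some $b_2>b^\circ$. Stopping is strictly worse at both, since they are below $\alpha$.

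Finally, the values are Lipschitz in the scale. By induction they are continuous under weak convergence of the scale distribution on a bounded range. The strict inequalities therefore persist when $t$ is given a small positive mass. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{t:onoff}}\label{a:onoff}
Let $p=\Pb(X=1)$ and $q=1-p$. A relay of scale $0$ is redundant for $b\ge0$. So we represent any $H$ by a vector $s=(s_1\ge\dots\ge s_m\ge0)$, padded with zeros. Let $\mathcal D$ be the lattice of pairs $(b,s)$ with $0\le b<\alpha$, ordered coordinatewise in $(-b,s)$. The words \emph{increasing} and \emph{supermodular} \cite{T} refer to this order. Let $\mathcal D_0$ be the lower subset on which $z_{s_1}\le\alpha$.

Let $\sigma s=(s_2,\dots,s_m,0)$. Let $\iota_us$ and $\omega_us$ list, respectively, the $m$ largest and the $m$ smallest of $s_1,\dots,s_m,u$. For $y\ge0$ put $\nu_s(y)=\#\{i:s_i>y\}$. Joins and meets of vectors correspond to pointwise maxima and minima of the functions $\nu$. The maps $\sigma$ and $\iota_u$ send $\nu(y)$ to $(\nu(y)-1)^+$ and $m\wedge(\nu(y)+1_{\{u>y\}})$, so they preserve joins and meets.

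The values of probing $s_1$ and of continuing are
\[
Q_n(b,s)=-\delta+pV_n(b\vee s_1)+qV_n(b,\sigma s),\qquad C_n(b,s)=-c+\E V_{n-1}(b,\iota_Ls).
\]
We prove the theorem together with the statement
\[
(S_n)\qquad V_n\text{ is supermodular and }Q_n-V_n\text{ is increasing on }\mathcal D .
\]

We first record a consequence of the second half of $(S_n)$. It gives
\begin{itemize}
\item $\partial_{s_1}V_n(b,s)\le pV_n'(s_1)$ if $s_1\ge b$;
\item $\partial_{s_i}V_n(b,s)\le q\,\partial_{s_i}[V_n(b,\sigma s)]$ if $i\ge2$;
\item $V_n'(b,s)\ge qV_n'(b,\sigma s)$ if $b<s_1$.
\end{itemize}
Suppose exactly $j$ members of a multiset $K$ exceed $r$. Iterating these bounds, for states in $\mathcal D$ we get
\begin{equation}\label{e:iter}
\partial_rV_n(b,K+r)\le pq^jV_n'(r)\quad(r\ge b),\qquad V_n'(r,K)\ge q^jV_n'(r).
\end{equation}

\emph{Base case.} Theorems~\ref{t:stop} and~\ref{t:index}(i) give $Q_0-V_0=\min\{0,\,p(s_1-b)^+-\delta\}$, which is increasing. They also give
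\[
V_0(b,s)=\E\Big[b\vee\max_i\kappa_{s_i}\Big]=\int_0^\infty\Big(1-1_{\{y\ge b\}}\,q^{\nu_s(y+\delta/p)}\Big)dy .
\]
The integrand is supermodular, so $(S_0)$ holds. Now let $n\ge1$, assume $(S_{n-1})$, and write $V=V_{n-1}$.

\emph{Step 1: $Q_n-C_n$ is increasing on $\mathcal D_0$.} It equals $-\delta$ when $b\ge s_1$, so consider $b\le s_1$. By Theorem~\ref{t:index}(ii), $V_n(b,\sigma s)=C_n(b,\sigma s)$. Substituting this, and adding and subtracting $Q_{n-1}(b,\iota_Ls)$, gives
\begin{align*}
(Q_n-C_n)(b,s)={}&pc+\E(Q_{n-1}-V)(b,\iota_Ls)\\
&+q\,\E\big[V(b,\omega_Ls)-V(b,\sigma\iota_Ls)\big]\\
&+q\,\E\big[V(b,\iota_L\sigma s)-V(b,\omega_Ls)\big]\\
&+p\big[V_n(s_1)-\E V(s_1\vee L)\big].
\end{align*}
The first line is increasing by $(S_{n-1})$. The vector $\sigma\iota_Ls$ is $\omega_Ls$ with its last coordinate set to zero. So the second line is increasing, because $V$ is supermodular and nondecreasing in $s$.

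The bracket in the third line is zero if $L\le s_1$. Otherwise it is $V(b,(L,s_2,\dots,s_m))-V(b,s)$. By supermodularity it is increasing in $(-b,s_2,\dots,s_m)$. The fourth line depends only on $s_1$.

It remains to vary $s_1$ in the last two lines. By \eqref{e:iter} for $n-1$, their total derivative is at least
\[
p\Big(V_n'(s_1)-\big[\Pb(L\le s_1)+q\,\Pb(L>s_1)\big]V'(s_1)\Big).
\]
If $s_1\ge\alpha$, this is nonnegative because $V_n'(s_1)=1$. If $s_1<\alpha$, it is nonnegative by $V_n'(s_1)=\E V'(s_1,L)$ and \eqref{e:iter}.

\emph{Step 2: The best relay to probe is $s_1$.} Let $U_n=Q_n\vee C_n$. Off $\mathcal D_0$, Theorem~\ref{t:index}(i) gives $V_n=U_n=Q_n$. With Step~1, this shows that $Q_n-U_n$ is increasing on all of $\mathcal D$. By Theorem~\ref{t:index}, $V_n=U_n$ whenever $s_m=0$. Hence \eqref{e:iter} holds at $n$ for states with at most $m-1$ relays.

Take a state in $\mathcal D_0$ with $H=K+x+y$ and $x\le y=s_1$. If $x\le b$, probing $x$ yields $-\delta+V_n(b,K+y)$, which is at most $Q_n$ by Lemma~\ref{l:cap}. If $x>b$, probing $x$ and $y$ yields $f(x,y)-\delta$ and $f(y,x)-\delta$ respectively, where
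\[
f(x,y)=pV_n(x,K+y)+qV_n(b,K+y).
\]
By \eqref{e:iter},
\begin{align*}
f(x,y)-f(x,x)&=\int_x^y\big[p\,\partial_rV_n(x,K+r)+q\,\partial_rV_n(b,K+r)\big]dr\\
&\le\int_x^ypV_n'(r,K)\,dr=f(y,x)-f(x,x).
\end{align*}
The bounds of \eqref{e:iter} remain valid here if $x\ge\alpha$ or $r\ge\alpha$. In those cases Theorem~\ref{t:stop} gives $\partial_rV_n(x,K+r)=0$ and $V_n'(r,K)=1$, respectively. Thus $s_1$ is the best relay to probe, and $V_n=U_n$ on $\mathcal D$.

\emph{Step 3: $V_n$ is supermodular.} By $(S_{n-1})$, $C_n$ is supermodular. Let $\mathcal D^i$ be the sublattice of states with at most $i$ nonzero scales. Since $\mathcal D^0$ is a chain, $V_n$ is supermodular on it. Suppose $V_n$ is supermodular on $\mathcal D^{i-1}$. The term $V_n(b\vee s_1)$ is supermodular in $(-b,s_1)$, so $Q_n$ is supermodular on $\mathcal D^i$.

Take $x,y\in\mathcal D^i$. If the same one of $Q_n,C_n$ attains $V_n$ at both, the required inequality is immediate. Otherwise we may assume $V_n(x)=Q_n(x)$ and $V_n(y)=C_n(y)>Q_n(y)$. Then $y$ and $x\wedge y$ lie in $\mathcal D_0$, and Step~1 gives
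\begin{align*}
V_n(x)+V_n(y)&\le Q_n(x\vee y)+Q_n(x\wedge y)+(C_n-Q_n)(y)\\
&\le Q_n(x\vee y)+C_n(x\wedge y)\le V_n(x\vee y)+V_n(x\wedge y).
\end{align*}
This proves $(S_n)$. Steps~1 and~2 are the assertions of the theorem. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{t:loss}}\label{a:loss}
Let $\kappa_i$ be the capped reward of relay $i$, and put $Y_i=\kappa_i\wedge\alpha$ and $Y=\kappa_L\wedge\alpha$. Imagine running the truncated index rule without stopping: relays of index above $\alpha$ are probed on arrival, and the others are held until the end or put to sleep. Let $\mathcal T$ be the set of relays never put to sleep unprobed. With a fixed tie-breaking rule, $\mathcal T$ depends only on the types.

\begin{lemma}\label{l:value}
For $b\le\alpha$, the truncated index rule has value $\E[b\vee\max_{i\in\mathcal T}Y_i]$. Moreover, $V_N^{(N)}(b)=\E[b\vee\max_{i\le N}Y_i]$.
\end{lemma}
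\begin{IEEEproof}
We prove the first formula by induction on $n$, from any state with $b\le\alpha$ and all held indices at most $\alpha$. Here $\mathcal T$ is formed from the held and the future relays. For $b=\alpha$ both sides are $\alpha$. For $n=0$, use Theorems~\ref{t:stop} and~\ref{t:index}(i).

Otherwise the rule pays $c$ and sees a type $u$. If $z_u\le\alpha$, the induction hypothesis applies directly. If $z_u>\alpha$, the rule probes $u$. By \eqref{e:cap} and \eqref{e:trunc}, this is equivalent to receiving $\E(\kappa_u-\alpha)^+$ and replacing $b$ by $b\vee(\kappa_u\wedge\alpha)$. These receipts average to $c$, which completes the induction.

For $m=N$ the set $\mathcal T$ contains all relays, so the second formula is a lower bound. For the upper bound, Theorem~\ref{t:index}(ii), Lemma~\ref{l:cap} and \eqref{e:trunc} give
\[
V_n(b)=C_n(b)\le-c+\E V_{n-1}(b\vee\kappa_L)=\E V_{n-1}(b\vee Y),
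\]
and we iterate.
\end{IEEEproof}

\emph{The lower bound $1-\theta$.} Condition on the types and fix $y\in[b,\alpha)$. If all relays of index above $y$ are in $\mathcal T$, the events $\{\max_{\mathcal T}Y_i>y\}$ and $\{\max_{i\le N}Y_i>y\}$ coincide. Otherwise consider the last time such a relay is put to sleep. The $m$ relays retained then have indices above $y$ and belong to $\mathcal T$. Each independently has $Y_i>y$ with probability at least $p$. In both cases,
\[
\Pb\Big(\max_{i\in\mathcal T}Y_i>y\Big)\ge(1-\theta)\,\Pb\Big(\max_{i\le N}Y_i>y\Big).
\]
Average over the types, integrate over $y$, and apply Lemma~\ref{l:value}.

\emph{The lower bound $\rho_*$.} Let $u_0=b$ and $u_n=\E(Y\vee u_{n-1})\le\alpha$. Thus $u_n-b$ are the stopping values of $(Y-b)^+$. We show $V_n(b)\ge u_n$ by induction. The hypothesis gives $V_{n-1}(x)\ge x\vee u_{n-1}$ for $x\ge b$. A newcomer can be ignored or probed, so \eqref{e:cap} gives
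\[
V_n(b)\ge-c+u_{n-1}+\E(\kappa_L-u_{n-1})^+=u_n .
\]
The prophet inequality and Lemma~\ref{l:value} now give the bound.

\emph{Instances for the upper bounds.} Let $Z$ be a random variable in $[0,\overline z]$. Take the on-off model with $\Pb(X=1)=p=1-q$, cost $\delta=p\overline z$, scale $Z+\overline z$, and $b=0$. A relay then has index $Z$ and capped reward $ZX$, and we label it by its index.

Call a probe a \emph{success} if $X=1$. After a success, stopping is optimal by Theorem~\ref{t:stop}. Hence
\begin{equation}\label{e:succ}
P_n(0,H;z)=pz+qV_n(0,H-z).
\end{equation}
By Lemma~\ref{l:value}, $V_N^{(N)}(0)\to\E\max_i\kappa_i$ as $c\downarrow0$. It therefore suffices to bound $V_N^{(m)}(0)$, ignoring waiting costs, relative to $\E\max_i\kappa_i$.

\emph{The upper bound $(1+mp)\rho_*$.} Let $v_n$ be the stopping values of $ZX$, so that $v_n-v_{n-1}=p\,\E(Z-v_{n-1})^+$. We claim that
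\[
V_n(0,H)\le\Psi_n(H):=(1+mp)v_n+p\sum_{z\in H}(z-v_n)^+ .
\]
Use induction on $n$ and then on $|H|$. Stopping gives $0$, and putting a relay to sleep cannot increase $\Psi_n$. For probing, \eqref{e:succ} and $\Psi_n\ge v_n$ give
\[
P_n(0,H;z)\le\Psi_n(H-z)+p\big(z-\Psi_n(H-z)\big)\le\Psi_n(H).
\]
For continuing, $|H|\le m$ gives
\[
\E\Psi_{n-1}(H+Z)\le(1+mp)v_{n-1}+p\sum_{z\in H}(z-v_n)^++(mp+1)(v_n-v_{n-1})=\Psi_n(H).
\]
This proves the claim, so $V_N^{(m)}(0)\le(1+mp)v_N$.

Fix $\epsilon>0$. Choose $k$ and a bounded nonnegative distribution with c.d.f.\ $D$ whose prophet ratio for $k$ variables is below $\rho_*+\epsilon$. By a small perturbation, assume $D(0)>0$. We use the standard device of splitting each variable into $j$ i.i.d.\ ones with c.d.f.\ $D^{1/j}$. For large $j$ we have $1-D(0)^{1/j}\le p$, so $Z$ can be chosen to give $ZX$ this c.d.f.

Take $N=jk$. The expected maximum is unchanged by the splitting. By Jensen's inequality, $v_{n+j}\le\E[v_n\vee\kappa_1\vee\dots\vee\kappa_j]$, so $v_N$ is at most the $k$-th stopping value of $D$. Hence $\rho(m,p)\le(1+mp)(\rho_*+\epsilon)$.

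\emph{The second upper bound.} Put $N=2m$, $w=\sqrt\theta$ and $\Lambda=\ln(1/\theta)$. A relay is \emph{rare} with probability $\gamma$, and then $Z=w/(Np\gamma)$. Otherwise $Z=1$. As $\gamma\downarrow0$,
\[
\E\max_i\kappa_i\to w+1-\theta^2 .
\]

Take a deterministic optimal policy in $\Pi_m$ that stops at the first success. By \eqref{e:succ}, its value is at most the expected index of the successful relay, counted as zero if there is none. Follow the history in which no relay is rare and all probes fail. Let $a$ be the total number of probes on this history. Let $a_k$ be the number made before relay $k$ wakes up, with $a_k=a$ if the policy stops earlier.

Relays that are not rare contribute at most $1-q^a+N\gamma$ to the value. Relay $k$ is rare and probed with probability at most $\gamma(q^{a_k}+N\gamma)$. Therefore
\begin{equation}\label{e:rare}
V_N^{(m)}(0)\le1-q^a+\frac wN\sum_{k=1}^Nq^{a_k}+(1+w)N\gamma .
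\end{equation}

Let $j=(a-m)^+\le m$ and $x=1-q^j$, so that $1-q^a\le1-\theta+\theta x$. The memory bound gives $a\le a_k+m+(N-k)$. Hence $a_{N-i}\ge j-i$ for $0\le i<j$. By the concavity of $i\mapsto1-q^i$ and the bound $x\le j\Lambda/m$,
\[
\sum_{k=1}^N(1-q^{a_k})\ge\sum_{i=1}^j(1-q^i)\ge\frac{jx}2\ge\frac{mx^2}{2\Lambda}.
\]
Apart from its last term, the right side of \eqref{e:rare} is thus at most
\[
w+1-\theta+\theta x-\frac{wx^2}{4\Lambda}\le w+1-\theta+\frac{\theta^2\Lambda}{w}.
\]
Letting $c\downarrow0$ and then $\gamma\downarrow0$, we obtain
\[
1-\rho(m,p)\ge\frac{\theta\,(1-\theta-\sqrt\theta\,\Lambda)}{1+\sqrt\theta-\theta^2}.
\]
The numerator is positive, because $1-\theta=2\sqrt\theta\sinh(\Lambda/2)>\sqrt\theta\,\Lambda$. Replacing the denominator by $1+\sqrt\theta$ gives the stated bound. \hfill$\blacksquare$

\end{document}
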